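# Multi-Agent Best Arm Identification in Linear Bandits on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a group of agents can identify the best of $K$ arms in a $d$-dimensional linear bandit under an arbitrary fixed pattern of communication. A pattern is a partial order on the pulls. This covers stars, general graphs, delays, time-varying links and planned outages. We attach to each pattern a capacity $\kappa$, defined by a fractional packing problem. One algorithm has error at most $2K\exp(-\Omega(\kappa/(H\log^3K)))$ on every instance of hardness $H$. Conversely, every algorithm has constant worst-case error once $H$ exceeds a constant times $\kappa\log^3K$. Both bounds hold for every profile of gaps, and the logarithmic loss does not depend on the number of agents or on the budget. Up to powers of $\log K$, we then obtain closed forms for the speedup of a star with a given number of rounds, and for the optimal time on every graph at every confidence level.

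## 1 Introduction

In fixed-budget best-arm identification, a learner spends a given number of noisy measurements and then names the alternative with the largest mean [2, 10]. In a linear bandit the alternatives, or arms, are vectors in $\mathbb R^d$, and their means are linear in an unknown parameter. When $M$ agents each make $T$ measurements, one hopes that they do as well as one learner with budget $MT$. Whether they can depends on who hears from whom, and when.

Agrawal and Blanco [1] studied this question on stars and on general graphs. Their error exponents are of order $MT\Delta_{\min}^2/(d\log K)$ and $T\Delta_{\min}^2/(d\log K)$ respectively, where $\Delta_{\min}$ is the smallest gap. They compare these with a single-agent lower bound, and leave open the case without a server.

The optimal guarantee in terms of $\Delta_{\min}$ alone does not depend on the network. Agents that sample from a G-optimal design and report once already achieve the exponent $MT\Delta_{\min}^2/d$. Communication matters when the gaps differ, because adaptive sampling can then save a factor of nearly $d$. The question is how much of this saving a given network permits.

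We answer it for every network. Our main result shows that the joint learning problem is equivalent, up to logarithms, to a packing problem that describes how the samples of a *single* arm can accumulate.

**Related work:** For one agent, Yang and Tan [20] obtain the exponent $T/(H_2\log d)$, where $H_2=\max_{2\le m\le d}m/\Delta_m^2$. They show that it is minimax optimal, building on [5].

The closest work concerns unstructured arms and synchronized all-to-all communication. Hillel et al. [8] prove that one communication step gives speedup $\tilde\Theta(\sqrt M)$. Tao, Zhang and Zhou [15] obtain $\tilde\Omega(M^{R/(R+1)})$ with $R$ steps, and prove a nearly matching lower bound on the number of rounds. Later work treats top-$m$ identification [12], message lengths [11], kernels [7] and fixed-confidence batching [17]. Algorithms based on dominating sets appear in [1, 9]. We know of no earlier matching bounds for general networks, even with unstructured arms.

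We borrow several ideas. Describing parallelism by a dependency graph comes from stochastic optimization [19]. Relaxing a sampling constraint to hold in expectation, one arm at a time, is in the spirit of Whittle [18]. Random assignment of arms to agents is from [8], and a prior with independent, geometrically rarer gaps is from [15]. Repetition to handle unknown hardness appears in [3, 15]. Nearly orthogonal arms are a standard source of lower bounds [14].

**Main Contributions:**

- For every communication schedule and every gap profile, we give an algorithm and a lower bound that match up to a power of $\log K$ (Theorems 1 and 2). The case $K=d$ covers ordinary multi-armed bandits.
- On a star with $R$ rounds, the speedup is $M/\min\{d^{1/R},M^{1/R},(MK/d)^{1/(R+1)}\}$, up to logarithms (Theorem 3).
- On any graph with delays, we give an explicit formula for the optimal time at every confidence level (Theorem 4). We also settle the version without a server (Theorem 5).

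**Notation:** We write $[n]=\{1,\dots,n\}$, $\|a\|_V^2=a^\top Va$ and $k=\lceil\log_2d\rceil$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Problem Formulation

The arm set $\mathcal A$ consists of $K\ge d\ge2$ known vectors spanning $\mathbb R^d$. If pull $i$ plays arm $a$, it returns $\langle\theta,a\rangle+\eta_i$. The noises are independent, centered and 1-sub-Gaussian. The best arm $a^*$ is unique, and the sorted gaps are $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$.

A *schedule* is a strict partial order $\prec$ on a set $P$ of $n$ pulls. The relation $j\prec i$ means that the outcome of $j$ is available when $i$ is made. Put $D(i)=\{j:j\prec i\}$. The server's final decision is an extra element $\infty$ with $D(\infty)=P$.

An algorithm chooses an arm $a_i$ for each $i\in P\cup\{\infty\}$, as a function of a shared random seed and the arms and rewards in $D(i)$. It errs if $a_\infty\ne a^*$. The schedule is fixed and known, and message lengths are unrestricted. Whenever we list pulls in order, we use a fixed linear extension of $\prec$.

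A *profile* is a nondecreasing function $w:\{2,\dots,d\}\to(0,\infty)$. It defines the hardness
$$H_w(\theta)=\max_{2\le m\le d}\frac{w(m)}{\min\{\Delta_m,1\}^2}.$$
Thus $H_w(\theta)\le H$ holds exactly when $w(d)\le H$ and $\Delta_m^2\ge w(m)/H$ for all $m$. For gaps at most one, $w\equiv1$ gives the measure $\Delta_{\min}^{-2}$ used in [1], and $w(m)=m$ gives $H_2$. The profile can also be taken to be the squared gaps of any one instance.

### 2.1 Preliminaries

By the Kiefer–Wolfowitz theorem [13, Theorem 21.1], some distribution $\pi$ on $\mathcal A$ satisfies $\|a\|^2_{V(\pi)^{-1}}\le d$ for all arms, where $V(\pi)=\sum_a\pi(a)aa^\top$. A pull drawn from $\pi$ is therefore worth about $1/d$ of a sample of every arm.

A *plan* is a vector $x\in[0,1]^P$. Informally, $x_i$ is the share of pull $i$ that one arm receives if it keeps looking best. For $U\subseteq P$ put
$$x[U]=\sum_{j\in U}x_j+\frac{|U|}d .$$
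We call $x[D(i)]$ the *exposure* at $i$. For $h>0$ define
$$\nu_h(s)=\begin{cases}K,& s<h/w(d),\\ \min\{m\in\{2,\dots,d\}:\ s\ge h/w(m)\},&\text{otherwise.}\end{cases}$$
At hardness $h$, about $\nu_h(s)$ arms can still look best after $s$ samples each. A pull that serves one of them must be ready to serve them all. Accordingly, the *load* of a random plan at $h$ is
$$\max_{i\in P}\ \mathbb E\big[x_i\,\nu_h(x[D(i)])\big].$$

**Definition.** A number $h$ is *feasible* if some random plan has load at most $1$ at $h$ and satisfies $x[P]\ge h/w(2)$ almost surely. The *capacity* $\kappa$ is the supremum of the feasible numbers.

Feasibility is a linear packing condition on the law of $x$. It involves only $P,d,K$ and $w$. The zero plan and the bound $x\le1$ give
$$w(2)\,n/d\le\kappa\le\tfrac32\,w(2)\,n. \tag{2.1}$$

**Lemma 1.** *Suppose a random plan has load at most $L\ge1$ at $h$, and $\Pr[x[P]\ge h/w(2)]\ge p>0$. Then $ph/L$ is feasible.*

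*Proof.* Condition on the event, which raises the load to at most $L/p$. Then replace $x$ by $x'=(p/L)x$, so that $x'[U]\ge(p/L)x[U]$ for all $U$. The function $\nu_h(s)$ is nonincreasing in $s$ and depends only on $s/h$. Hence $x'$ has load at most $1$ at $ph/L$, and it has the required size. ∎

## 3 Algorithm for Arbitrary Schedules

By Lemma 1, $h=\kappa/2$ is feasible. Fix a random plan that witnesses this. Put
$$\beta=6+5\ln K,\qquad m_0=K,\qquad m_\ell=\lceil d/2^{\ell-1}\rceil,\qquad t_\ell=h/w(m_\ell)\qquad(\ell\in[k]).$$
Then $m_1=d$, $m_k=2$ and $t_1\le\dots\le t_k$.

The *level* $\ell_i(x)$ is the largest $\ell\in[k]$ with $x[D(i)]\ge t_\ell$, or $0$ if there is none. The server always has level $k$. For $\ell\ge1$, call the pair $(i,\ell)$ *wide* if $|D(i)|\ge dt_\ell/2$.

A *draw* gives each arm $a$ an independent sample $x^a$ of the random plan. These plans compete for pulls, so we need to say when the best arm's plan survives the competition.

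A *ranking* is an ordered list of $d$ distinct arms. Let $a^*$ be its first arm, let $\mathrm{Top}_\ell$ be its first $m_\ell$ arms for $\ell\ge1$, and let $\mathrm{Top}_0=\mathcal A$. Given a ranking and a draw, write $x=x^{a^*}$. For $i\in P\cup\{\infty\}$ of level $\ell=\ell_i(x)$, put $W_i=\{j\in D(i):\ell_j(x)<\ell\}$. By induction on $\ell$, call $i$ *blocked* if either of the following holds.

1. $\ell<k$ and $\sum_{a\in\mathrm{Top}_\ell\setminus\{a^*\}}x_i^a\,\mathbf 1\{\ell_i(x^a)=\ell\}>\beta$.
2. $\ell\ge1$, the pair $(i,\ell)$ is not wide, and blocked pulls carry more than half of $\sum_{j\in W_i}x_j$.

The draw is *good* for the ranking if $\infty$ is not blocked.

**Lemma 2.** *For each ranking, a draw is good with probability at least $1-K^{-4}$.*

Among $G$ independent draws, therefore,
$$\Pr[\text{fewer than half are good}]\le2^GK^{-2G}\le K^{-G}. \tag{3.1}$$
There are fewer than $K^d$ rankings, and $2^k\ge d$. So the event in step 2 below has positive probability.

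**Algorithm 1: PlanBAI**

1. If $n\ge dt_k/2$, draw every pull from $\pi$ and return the arm with the largest least-squares estimate. Otherwise continue.
2. For each $G\in\{1,2,4,\dots,2^k\}$, create $G$ *copies*, each with its own draw. For $G=2^k$, condition the draws on the event that, for every ranking, at least half of them are good.
3. Each pull $i$ independently picks a uniform value of $G$, a uniform copy among those $G$, and a uniform role in $\{\text{design},0,\dots,k-1\}$. A given copy and role has probability $p=1/((k+1)^2G)$. The pull uses only its own copy's data in $D(i)$.
   - In the design role, play an arm drawn from $\pi$.
   - In role $\ell$, each arm $a$ with $\ell_i(x^a)=\ell$ *bids* independently with probability $x_i^a/(2\beta)$. If $\ell=0$, play any bidder. If $\ell\ge1$, play the bidder with the largest estimate. If no bidder qualifies, play a fixed arm.
   - If $(i,\ell)$ is wide, the estimates come from least squares on the design pulls, provided the design matrix is invertible. If it is not wide, an arm has an estimate only if it was played at least $u_\ell=pt_\ell/(64\beta)$ times, and the estimate is its empirical mean.
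4. Among the arms played at least $N_0=t_k/(256\beta(k+1)^2)$ times in total, return the one with the largest empirical mean. If there is none, return any arm.

The algorithm does not know $H_w(\theta)$.

**Communication cost:** A pull needs only counts and reward sums for each arm and each of fewer than $4d$ copies. On a star these add across agents, so a message contains $O(dK)$ numbers.

**Lemma 3.** *Let $H=H_w(\theta)$. Fix a copy whose draw is good for the ranking of the $d$ best arms. The probability that this copy plays $a^*$ fewer than $u_k$ times is at most*
$$4K^2\exp\Big(-\frac{ph}{512\beta H}\Big).$$

Both lemmas are proved in Appendix B. Their proofs use induction over the levels and never take a union bound over pulls. This is why no logarithm of $n$ appears.

**Theorem 1.** *For every schedule, profile, arm set and $\theta$, PlanBAI satisfies*
$$\Pr[\text{Error}]\le2K\exp\Big(-\frac{c\,\kappa}{H_w(\theta)\ln^3K}\Big).$$

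*Proof.* Write $H=H_w(\theta)$. Then $t_k\ge h/H$ and $t_k\Delta_2^2\ge h/H$. If step 1 applies, Lemma A2 with $\varepsilon=\Delta_2/2$ bounds the error by $2Ke^{-h/(32H)}$.

Otherwise put $Z=h/(512\beta(k+1)^2H)$. We show that the error is at most $2Ke^{-Z/64}$. This is trivial if $Z<32\ln K$, so assume the opposite. Let $G$ be the largest power of two not exceeding $\min\{2^k,Z/(32\ln K)\}$, and consider the corresponding $G$ copies.

If $G=2^k$, at least half of their draws are good. If $G<2^k$, this fails with probability at most $K^{-G}\le e^{-Z/64}$, by (3.1). Fix draws for which it holds.

Say that a good copy *fails* if it plays $a^*$ fewer than $u_k$ times. By Lemma 3 this has probability at most $f=\min\{1,4K^2e^{-Z/G}\}$. Given the assignment of pulls to copies, the copies run independently. The conditional failure probability of a copy lies in $[0,1]$ and depends only on its own set of pulls. By Lemma A3 with $(k+1)G$ labels, any $r$ specified good copies all fail with probability at most $f^{r/2}$. Hence
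$$\Pr[\text{at least }G/4\text{ good copies fail}]\le2^Gf^{G/8}\le K^{2G}e^{-Z/8}\le e^{-Z/16}.$$

Outside these events, $a^*$ is played at least $Gu_k/4=N_0$ times. An error then requires some arm with at least $N_0$ samples to deviate by $\Delta_2/2$ in the unfavorable direction. By Lemma A1 this has probability at most $Ke^{-N_0\Delta_2^2/8}\le Ke^{-Z/4}$. The three bounds sum to at most $2Ke^{-Z/64}$. ∎

No algorithm can do substantially better.

**Theorem 2.** *For all $d,K,w$ there is an arm set with the following property under standard Gaussian noise. For every schedule, every algorithm and every*
$$H\ge\max\{w(d),\,C\kappa\ln^3K\},$$
*some $\theta$ with $H_w(\theta)\le H$ has $\Pr[\text{Error}]>1/8$.*

The proof, in Appendix D, extracts a plan of small load from any successful algorithm. The plan is the set of pulls that the algorithm spends on the best arm.

***Remark:*** *A guarantee of the form $2K\exp(-N/H_w(\theta))$ is thus achievable with $N=c\kappa/\ln^3K$, and impossible with $N=C\max\{\kappa,w(d)\}\ln^4K$. When $K=d$, all spanning arm sets are equivalent, so both theorems apply to the ordinary multi-armed bandit.*

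## 4 Star Networks

In this section and the next, $w(m)=m$, and we write $H_2$ for $H_w$. A plan must then reach size $h/2$, and
$$\nu_h(s)\ge\frac h{\max\{s,h/d\}}\ \text{ for all }s,\qquad \nu_h(s)\le\frac{2h}s\ \text{ for }\frac hd\le s\le h. \tag{4.1}$$

Call sets of pulls *successive* if every pull of each set precedes every pull of the next. A *ladder of width $N$* consists of $k+1$ successive sets of $N$ pulls each.

**Lemma 4.**

*(a) Let $U,B_1,\dots,B_r$ be successive, with $|B_j|=N\ge h$. A plan supported on $U$ with $x[U]\ge h/d$ can be extended to the sets $B_j$, with load at most $2$ there, so that $x[P]\ge\min\{h,\,x[U](N/h)^r\}$.*

*(b) A schedule containing a ladder of width $N$ has $\kappa\ge N/4$.*

*(c) Take disjoint ladders of widths $N_1,N_2,\ldots\le h$. Let $K'=K$. If every pull in the ladders has at least $h$ predecessors, we may instead take $K'=d$. Suppose that*
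$$\mu:=\sum_j\frac{dN_j^2}{K'h}\ge\max_jN_j.$$
*Then some random plan supported on their union $U$ has load at most $4$ at $h$ and satisfies $\Pr[x[U]\ge\mu/2]\ge1/8$.*

Consider $M$ agents that make $T/R$ pulls each in each of $R$ rounds. A pull sees all earlier rounds and the earlier pulls of its own agent. The server decides after round $R$.

**Theorem 3.** *Let $T/R\ge k+1$ be an integer, and put*
$$\rho=\min\big\{d^{1/R},\ M^{1/R},\ (MK/d)^{1/(R+1)}\big\}.$$
*Then*
$$\frac{MT}{64R(k+1)\rho}\le\kappa\le\frac{48MT}\rho .$$

The proofs are in Appendix C. Taking $R=k$ already gives $\rho\le2$, so only $R\le k$ is of interest. In that range the speedup over one agent is $M/\rho$, up to logarithms.

For $K=d\ge M$ the speedup is $M^{R/(R+1)}$, in agreement with [8, 15]. For $d\ge M$ and $K\ge dM$ it is $M^{(R-1)/R}$, so a large arm set costs exactly one round. In particular, the one-round speedup $\sqrt M$ of unstructured bandits disappears.

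## 5 Generic Networks

Let the $M$ agents be the vertices of an undirected graph with nonnegative integer edge delays. Write $\operatorname{dist}$ for the shortest-path delay, which may be infinite. Each agent pulls at times $1,\dots,T$, and $(u,s)\prec(v,t)$ when $s+\operatorname{dist}(u,v)<t$. A top-level server collects the data once, at the end.

Let $b_v(T)$ be the number of agents within distance $T$ of $v$, including $v$. For an integer $H\ge d$, define
$$\Phi(T)=\frac TH\sum_v\psi\Big(\frac{T\,b_v(T)}H\Big),\qquad \psi(y)=\begin{cases}\max\{1/d,\ dy/K\},&y<1,\\1,&y\ge1.\end{cases}$$
The function $\psi$ is nondecreasing, so $\Phi(2T)\ge2\Phi(T)$.

**Theorem 4.** *Let $\delta\le e^{-4}$. Let $T^*$ be the least time for which, on every arm set, some algorithm has error at most $\delta$ whenever $H_2(\theta)\le H$. Let $T^\circ$ be the least positive integer with $\Phi(T^\circ)\ge\ln(1/\delta)$. Then, on every graph,*
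$$\frac{c\,T^\circ}{\ln^2K}\le T^*\le C\,T^\circ\ln^5K .$$

At constant confidence the formula simplifies. Put
$$\sigma(T)=\max\Big\{\frac Md,\ \max_vb_v(T),\ \sqrt{\frac dK\sum_vb_v(T)}\Big\}.$$
If $\Phi(T)\ge2$, then $T\sigma(T)\ge H$. Conversely, $T\sigma(T)\ge H$ implies $\Phi(2T)\ge2$. For the middle term, this uses $b_u(2T)\ge b_v(T)$ for every $u$ within distance $T$ of $v$. So $\sigma$ is the speedup of the network.

For example, suppose the blocks of a dominating set partition have sizes $M_1,M_2,\dots$ and communicate freely inside each block only. With $K=d\ge M$, the optimal speedup is $(\sum_jM_j^2)^{1/2}$, up to logarithms.

Without a server, every agent can make nearly full use of its own neighborhood, and all agents can do so at once.

**Theorem 5.** *For every $T$, there is an algorithm that uses no server, does not know the hardness, and runs in time $6(k+1)T$, in which every agent $u$ errs with probability at most*
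$$2K\exp\Big(-\frac{c\,T\,b_u(T)}{H_2(\theta)\ln^3K}\Big).$$
*Conversely, there is an arm set on which, for every $H\ge d$, any decision by $u$ after time $T$ has error at least $\frac14\exp(-4Tb_u(T)/H)$ on some instance with $H_2(\theta)\le H$.*

Both theorems are proved in Appendix C.

## 6 Conclusion and Future Work

One packing problem determines, up to logarithms, which gap profiles can be solved under a given communication schedule. It yields explicit optimal rates for stars and for all static graphs.

Our bounds differ by powers of $\log K$, so they are most informative when $K$ is at most quasi-polynomial in $d$. The lower bounds are worst-case over arm sets with the given $d$ and $K$. For general schedules we determine the best guarantee of the form $2K\exp(-N/H)$, while the dependence on every confidence level is settled only for static graphs.

The plans for stars and graphs are explicit, but we do not know how to compute a near-optimal plan efficiently for an arbitrary schedule. Outages that are not known in advance also remain open.

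## A Technical Lemmas

**Lemma A1.** *Let each $\delta_j$ be bounded and determined by the seed and the earlier pulls. For $y,V>0$,*
$$\Pr\Big[\sum\delta_j\eta_j\ge y,\ \sum\delta_j^2\le V\Big]\le e^{-y^2/(2V)}.$$
*If $\delta_j\in\{0,1\}$ and $N=\sum\delta_j$, then $\Pr[N\ge u,\ \sum\delta_j\eta_j\ge\varepsilon N]\le e^{-u\varepsilon^2/2}$. Both bounds also hold for $-\eta$.*

*Proof.* Successive conditioning gives $\mathbb E\exp(\lambda\sum\delta_j\eta_j-\frac{\lambda^2}2\sum\delta_j^2)\le1$. Apply Markov's inequality with $\lambda=y/V$ and with $\lambda=\varepsilon$. ∎

**Lemma A2.** *Suppose each of $N$ pulls is, independently with probability $p$, a design pull drawn from $\pi$. Outside an event of probability $de^{-pN/(8d)}$, the design matrix $V$ satisfies $V\succeq\frac{pN}2V(\pi)$. Given such a design, the least-squares estimate of a fixed arm deviates by $\varepsilon$ in a fixed direction with probability at most $e^{-\varepsilon^2pN/(4d)}$.*

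*Proof.* The matrix Chernoff bound [16, Theorem 1.1] concerns a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$. If the sum has mean $\mu I$, its least eigenvalue is below $\mu/2$ with probability at most $de^{-\mu/(8L)}$. Apply this after conjugating by $V(\pi)^{-1/2}$, with $L=d$ and $\mu=pN$. Given the design, the estimation error is sub-Gaussian with variance proxy $\|a\|_{V^{-1}}^2\le2d/(pN)$. ∎

**Lemma A3.** *Give each element of $P$ an independent uniform label in $[q]$, and let $P_g$ be the set with label $g$. For nonnegative functions $\varphi_g$,*
$$\mathbb E\prod_g\varphi_g(P_g)\le\prod_g\big(\mathbb E\,\varphi_g(P_g)^2\big)^{1/2}.$$

*Proof.* The permanent inequality of Carlen, Lieb and Loss [4] states that
$$\mathbb E\prod_gf_g(\sigma(g))\le\prod_g\big(\mathbb Ef_g(\sigma(g))^2\big)^{1/2}$$
for a uniform permutation $\sigma$ of $[q]$ and nonnegative $f_g$. Generate the label of $i$ as $\sigma_i^{-1}(1)$, using independent uniform permutations. Then $P_g$ depends only on $(\sigma_i(g))_{i\in P}$. Apply the inequality to one permutation at a time. ∎

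We also use two standard facts.

- If a $d\times s$ matrix has independent $N(0,1/d)$ entries and $s\le d/16$, its least singular value is at least $1/2$ except with probability $e^{-d/32}$ [6, Theorem II.13].
- For probability measures $\mathbb P,\mathbb P'$ and any event $E$, the Bretagnolle–Huber inequality gives $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ [13, Theorem 14.2].

## B Missing Proofs of Section 3

Levels refer to $x=x^{a^*}$ unless stated otherwise. We first claim that
$$\sum_{j\in W_i}x_j\ge t_\ell/2\quad\text{if $i$ has level $\ell\ge1$ and $(i,\ell)$ is not wide.} \tag{B.1}$$
List $D(i)$ in order, and take the shortest prefix $U$ with $x[U]\ge t_\ell$. For $j\in U$, transitivity shows that $D(j)$ lies in a shorter prefix. So $j$ has level below $\ell$, and $U\subseteq W_i$. Subtracting $|U|/d<t_\ell/2$ proves (B.1).

### B.1 Proof of Lemma 2

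Under any plan, a pull of level $0$ has $\nu_h=K=m_0$. A pull of level $1\le\ell<k$ has exposure below $t_{\ell+1}$, so $\nu_h\ge m_{\ell+1}\ge m_\ell/2$. The load constraint therefore gives
$$m_\ell\,\mathbb E\big[x_i^a\mathbf 1\{\ell_i(x^a)=\ell\}\big]\le2\qquad(0\le\ell<k).$$

Condition on $x$. The sum in blocking condition 1 has independent terms in $[0,1]$ and mean at most $2$. By its exponential moment, it exceeds $\beta$ with probability at most $e^{2(e-1)-\beta}\le e^{-2}K^{-5}=:\epsilon$.

Let $\epsilon_\ell$ be the largest blocking probability among elements of level at most $\ell$. Then $\epsilon_0\le\epsilon$. Markov's inequality applied to condition 2 gives $\epsilon_\ell\le\epsilon+2\epsilon_{\ell-1}$. Hence $\epsilon_k\le2^{k+1}\epsilon\le4d\epsilon\le K^{-4}$. ∎

### B.2 Proof of Lemma 3

Put $z=ph/(512\beta H)$. We use the bounds $t_\ell\ge h/H$ and $\Delta_{m_\ell}^2\ge h/(t_\ell H)$.

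For a pull $j$ of level $\ell<k$, let $Y_j$ indicate that $j$ picks this copy and role $\ell$, that $a^*$ bids, and that no other arm of $\mathrm{Top}_\ell$ bids. These indicators are independent. If $j$ is not blocked, then
$$\mathbb EY_j\ge\frac{px_j}{4\beta}. \tag{B.2}$$

Define failure events as follows.

- For $i$ of level $0$, let $F_i$ be empty.
- For $i$ of level $1\le\ell<k$, consider the estimates that $i$ would compute for this copy in role $\ell$. Let $F_i$ be the event that $a^*$ has no estimate, or that some arm outside $\mathrm{Top}_\ell$ has an estimate at least as large.
- Let $F_\infty$ be the event that the copy plays $a^*$ fewer than $u_k$ times.

The event $F_j$ depends only on $D(j)$, so it is independent of $Y_j$. If $Y_j=1$ and $F_j$ does not occur, then $j$ plays $a^*$.

Let $f_\ell$ be the largest probability of these events among unblocked elements of level at most $\ell$. Then $f_0=0$. We show that
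$$f_\ell\le2f_{\ell-1}+2Ke^{-z}. \tag{B.3}$$
Fix an unblocked $i$ of level $\ell\ge1$ for which $F_i$ is defined.

*Wide case.* Arms outside $\mathrm{Top}_\ell$ have gap at least $\Delta_{m_\ell}$. Lemma A2 with $\varepsilon=\Delta_{m_\ell}/2$ gives
$$\Pr[F_i]\le de^{-pt_\ell/16}+Ke^{-ph/(32H)}\le2Ke^{-z}.$$

*Remaining case.* This includes $i=\infty$, since step 1 did not apply. Let $U$ be the set of unblocked pulls in $W_i$. By (B.1), $\sum_{j\in U}x_j\ge t_\ell/4$. By (B.2), $\mu:=\sum_{j\in U}\mathbb EY_j\ge4u_\ell$. The Chernoff and Markov inequalities give
$$\Pr\Big[\sum_{j\in U}Y_j\le\tfrac34\mu\Big]\le e^{-\mu/32}\le e^{-z},\qquad \Pr\Big[\sum_{j\in U}Y_j\mathbf 1_{F_j}\ge\tfrac12\mu\Big]\le2f_{\ell-1}.$$
Outside these two events, the copy plays $a^*$ at least $\mu/4\ge u_\ell$ times in $D(i)$.

If $i\ne\infty$, we must also exclude a wrong comparison. By Lemma A1, each arm has an estimate that deviates unfavorably by $\Delta_{m_\ell}/2$ with probability at most $e^{-u_\ell\Delta_{m_\ell}^2/8}\le e^{-z}$. Summing over arms proves (B.3).

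It follows that $f_k\le2^k\cdot2Ke^{-z}\le4K^2e^{-z}$. The draw is good, so $\infty$ is unblocked and this bounds $\Pr[F_\infty]$. ∎

## C Missing Proofs of Sections 4 and 5

### C.1 Proof of Lemma 4

(a) Put $s=x[U]$. If $s\ge h$, there is nothing to do. Otherwise set $x_i=s/h$ on $B_1$. The load there is at most $2$ by (4.1), and $x[U\cup B_1]\ge sN/h$. Repeat with $B_2,\dots,B_r$.

(b) Take $h=N/2$ and the zero plan on the first set, so that $x[U]=2h/d$. Apply (a) to the other $k$ sets, and then Lemma 1.

(c) Consider one ladder $B_0,\dots,B_k$ of width $N$, and put $q=dN/(K'h)\le1$. If $N<h/d$, use the zero plan on it. The ladder then contributes at least $N/d\ge qN$ to $x[U]$.

Otherwise activate the ladder with probability $q$, independently of the others. If it is active, set $x_i=\xi_r:=\min\{1,2^rh/(dN)\}$ on $B_r$. The load on $B_0$ is at most $q\xi_0K'=1$. For $r\ge1$, the exposure on $B_r$ is at least $N\xi_{r-1}\in[h/d,h]$. By (4.1), the load there is at most
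$$q\,\xi_r\,\frac{2h}{N\xi_{r-1}}\le4.$$
Since $\xi_k=1$, an active ladder contributes at least $N$.

Thus $x[U]$ dominates a sum $S$ of independent variables in $[0,\mu]$ with $\mathbb ES=\mu$. So $\mathbb ES^2\le2\mu^2$, and the Paley–Zygmund inequality gives $\Pr[S\ge\mu/2]\ge1/8$. ∎

### C.2 Proof of Theorem 3

*Lower bound on $\kappa$.* Put $N=\lfloor T/(R(k+1))\rfloor$ and $h=MN/\rho$. Each round contains at least $\rho h$ pulls. Within a round, each agent has a ladder of width $N$, and $N\le h$ because $\rho\le M$. We show that $\kappa\ge h/32$, which implies the stated bound.

- **Case $\rho=d^{1/R}$.** The zero plan has size at least $\rho h/d$ on round 1. Lemma 4(a) raises the size to $h$ in the other $R-1$ rounds.
- **Case $\rho=M^{1/R}$.** If $R=1$, then $h=N$ and Lemma 4(b) applies. Otherwise apply Lemma 4(c) to round 2, with $K'=d$ and $\mu=\rho N$. With probability at least $1/8$, Lemma 4(a) then raises the size to $\mu\rho^{R-2}/2=h/2$.
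- **Case $\rho=(MK/d)^{1/(R+1)}$.** Since $\rho^R\le M$, we have $\rho\ge K/d$. Apply Lemma 4(c) to round 1, with $K'=K$ and $\mu=\rho Nd/K\ge N$. With probability at least $1/8$, Lemma 4(a) then raises the size to $\mu\rho^{R-1}/2=h/2$.

In each use of Lemma 4(a), the set $U$ contains round 1, so $x[U]\ge h/d$. The load is at most $4$, and Lemma 1 gives $\kappa\ge h/32$.

*Upper bound on $\kappa$.* Let $h$ be feasible and put $n=MT$. If $h<2T$, then $h<2n/\rho$. So assume $h\ge2T$, and put $\alpha=1+n/h$.

Let $X_r$ be the sum of $x_i$ over the first $r$ rounds, and put $Y_r=X_r+T+(n+h)/d$. By (4.1), every pull of round $r+1$ has $\nu_h\ge h/Y_r$. Summing the load constraints over that round gives $\mathbb E[Y_{r+1}/Y_r]\le\alpha$. We also have $Y_R\ge h/2$. Taking logarithms and applying Jensen's inequality to each factor yields
$$h/2\le\alpha^{R-1}\,\mathbb EY_1. \tag{C.1}$$

Call a pull *fresh* if its exposure is below $h/d$. The load constraint gives $\mathbb E[x_i\mathbf 1\{i\text{ is fresh}\}]\le1/K$. If an agent makes a non-fresh pull in round 1, its earlier fresh pulls have total share at least $(h-T)/d\ge h/(2d)$. By Markov's inequality this has probability at most $2Td/(Kh)$. Hence
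$$\mathbb EX_1\le\frac nK+\frac{2MT^2d}{Kh},\qquad \frac{\mathbb EY_1}h\le2\Big(\frac\alpha d+\frac\alpha M+\frac{\alpha^2d}{MK}\Big).$$
Substituting into (C.1) gives $\frac14\le2(\alpha/\rho)^R+(\alpha/\rho)^{R+1}$, so $\alpha\ge\rho/12$. By (2.1), $h\le3n$, so $\alpha\le4n/h$. Therefore $h\le48n/\rho$. ∎

### C.3 Proofs of Theorems 4 and 5

*Clusters.* Fix $T$, and let $B(v)$ be the ball of radius $T$ around $v$. Scan the agents in decreasing order of $b_v(T)$. Make $v$ a center if $B(v)$ is disjoint from the balls of all earlier centers. Assign each agent $u$ to the first center whose ball meets $B(u)$. The cluster of a center consists of its ball and the agents assigned to it.

Each agent lies in at most two clusters, and each cluster has diameter at most $4T$. The cluster to which $u$ is assigned has at least $b_u(T)$ members.

Fix a positive integer $\Gamma$ and run $k+1$ epochs. In each epoch, every agent gives $\Gamma T$ pulls to each of its clusters and then waits $4T$ steps. This takes time $(k+1)(2\Gamma+4)T$. It gives each cluster $Q$ its own ladder of width $\Gamma T|Q|$.

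*Proof of Theorem 5.* Take $\Gamma=1$ and run PlanBAI on each ladder. After the last wait, each agent can apply the final rule for the cluster to which it is assigned. Lemma 4(b) and Theorem 1 give the upper bound. For the converse, a decision by $u$ after time $T$ depends on at most $Tb_u(T)$ pulls, so (D.1) applies. ∎

*Upper bound in Theorem 4.* Take $T=T^\circ$, $\Gamma=\lceil C\ln^4K\rceil$ and $h=\Gamma H$. Cluster $Q$ has a ladder of width $y_Qh$, where $y_Q=T|Q|/H$. Give it the value $y_Q\psi(y_Q)$. By the size guarantee for clusters, the values sum to at least $\Phi(T)\ge4$.

We form disjoint sets of pulls, called pieces, each of capacity at least $h/32$ in the induced order.

If $y_Q\ge1$, split the ladder into $\lfloor y_Q\rfloor$ ladders of width $h$. Each is a piece by Lemma 4(b).

The other clusters have values below $1$. Group them into pieces of total value in $[2,3)$, leaving out total value less than $2$. In each such piece, either $\sum y_Q/d\ge1$ or $\sum dy_Q^2/K\ge1$. In the first case (2.1) gives the required capacity. In the second case Lemma 4(c) and Lemma 1 give it.

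The number of pieces is $r\ge(\Phi(T)-2)/3\ge\Phi(T)/6$. Run PlanBAI independently on each piece and return the most frequent answer. For large enough $C$, Theorem 1 bounds the error of each piece by $e^{-14}$. The vote then errs with probability at most $2^re^{-7r}\le e^{-\Phi(T)}\le\delta$.

*Lower bound in Theorem 4.* With time $T^*$, every pull $i$ of agent $v$ has $|D(i)|\le T^*b_v(T^*)$. Lemma D2 gives $\delta\ge\frac14e^{-\Phi(T')}$ for $T'=\lceil C\ln^2K\rceil T^*$. Since $\delta\le e^{-4}$, this implies $\Phi(2T')\ge2\Phi(T')\ge\ln(1/\delta)$. Hence $T^\circ\le2T'$. ∎

## D Proof of Lower Bound

The noise is standard Gaussian throughout. Let $H\ge w(d)$ and $\varepsilon=\sqrt{w(2)/H}\le1$.

### D.1 Small dimension

Take the arms $e_1,\dots,e_d$, together with $K-d$ distinct arms $\lambda e_2$ with $\lambda\in[2,3]$. The parameters $(-1\pm\varepsilon,-1,-2,\dots,-2)$ have hardness at most $H$ and different best arms. One pull contributes at most $2\varepsilon^2$ to the divergence between them. So a decision based on $n$ pulls satisfies
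$$\Pr[\text{Error}]\ge\tfrac14\exp(-2nw(2)/H) \tag{D.1}$$
on one of the two instances. This holds for all $d$ and $K$.

By (2.1), $nw(2)\le d\kappa$. Thus (D.1) proves Theorem 2 when $d<3\cdot10^5\ln K$. In Sections D.2 and D.3 we assume $d\ge3\cdot10^5\ln K$.

### D.2 The hard instances

Let $q_1$ be the largest power of two not exceeding $d/(4608\ln K)$, so that $q_1\ge64$. Put $q_\ell=2^{1-\ell}q_1$ for $1\le\ell\le\Lambda$, where $q_\Lambda=64$. Put $q_0=K-1-\sum_{\ell\ge1}q_\ell\ge K/2$.

Fix a reference arm $a^{\mathrm{ref}}$. Under the *prior*, every other arm independently has type $\ell\in\{0,\dots,\Lambda\}$ with probability $q_\ell/(K-1)$. There are also two special types, $+$ and $-$. With $\mu=4\sqrt{w(d)/H}$, prescribe the following means.

| Arm | Mean |
|---|---|
| type $+$ | $\mu$ |
| $a^{\mathrm{ref}}$ | $\mu-\varepsilon$ |
| type $-$ | $\mu-2\varepsilon$ |
| type $\ell\ge1$ | $\mu-2\sqrt{w(5q_\ell)/H}$ |
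| type $0$ | not prescribed |

All prescribed means lie in $[\mu/2,\mu]$. Let $\theta$ be the minimum-norm least-squares solution of these equations. Given the arm vectors, $\theta$ depends only on the types.

A *background* consists of a uniform arm $J\ne a^{\mathrm{ref}}$, together with types drawn from the prior for the arms other than $J$ and $a^{\mathrm{ref}}$. Giving $J$ the type $\tau$ produces a parameter $\theta_\tau$. Let $\mathbb P_\tau$ be the joint law of the background and the algorithm's run on $\theta_\tau$.

Let $S$ be the set of arms other than $J$ that have prescribed means. Let $v$ be the minimum-norm vector with $\langle v,J\rangle=1$ and $\langle v,a\rangle=0$ for $a\in S$. Put $\gamma=6\sqrt{\ln K/d}$. Call the background *regular* if the following hold.

1. For every $\ell\ge1$, at most $4q_\ell$ background arms have type at least $\ell$.
2. The arms in $S\cup\{J\}$ are linearly independent.
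3. $|\langle\theta_0,a\rangle|\le\mu/4$ for $a\notin S$, and $|\langle v,a\rangle|\le\gamma$ for $a\notin S\cup\{J\}$.

Regularity does not depend on $H$, which only rescales the means.

*Choice of the arms.* Draw the arm vectors independently from $N(0,I/d)$. By Chebyshev's inequality, condition 1 fails with probability at most $\sum_{\ell\ge1}1/(2q_\ell)\le1/64$.

When condition 1 holds, $|S|+1\le8q_1\le d/16$. Except with probability $e^{-d/32}$, the matrix with columns $S\cup\{J\}$ has least singular value at least $1/2$. In that case condition 2 holds, $\|v\|_2\le2$ and $\|\theta_0\|_2\le2\mu\sqrt{8q_1}$.

The vector $\theta_0$ is independent of the arms outside $S$, and $v$ is independent of the arms outside $S\cup\{J\}$. Also $\gamma\sqrt{8q_1}\le1/4$. By the Gaussian tail bound, the probability that both norm bounds hold and condition 3 fails is at most $4Ke^{-\gamma^2d/8}=4K^{-3.5}$.

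By averaging, we can fix distinct spanning arms for which the background is regular with probability at least $31/32$. This arm set depends only on $d,K,w$.

*Geometry of a regular background.* If type $\tau$ prescribes the mean $y$, then
$$\theta_\tau=\theta_0+(y-\langle\theta_0,J\rangle)v .$$
Indeed, both sides lie in the span of $S\cup\{J\}$ and have the same inner products with those arms. Put $r_0=d$, $r_\ell=5q_\ell$ for $\ell\ge1$, and $r_-=2$. It follows that
$$\theta_+-\theta_\tau=\alpha_\tau v,\qquad\alpha_\tau^2\le25\,w(r_\tau)/H\qquad(\tau\in\{0,\dots,\Lambda,-\}). \tag{D.2}$$

Under $\theta_\pm$, every arm of type $0$ has mean at most $\mu/4+5\mu\gamma/4\le\mu/2$. The unique best arm is $J$ under $\theta_+$ and $a^{\mathrm{ref}}$ under $\theta_-$. In both cases $\Delta_2=\varepsilon$.

The remaining arms follow in the order of types $\Lambda,\dots,1,0$. An arm of type $\ell\ge1$ has rank at most $2+4q_\ell\le5q_\ell$ and gap at least $\sqrt{w(5q_\ell)/H}$. An arm of type $0$ has gap at least $\sqrt{w(d)/H}$. Hence $H_w(\theta_\pm)\le H$.

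### D.3 From an algorithm to a plan

Put $h=H/(7200\ln^2K)$. Let $\mathbb Q$ be $\mathbb P_+$ conditioned on regularity. Define
$$x_i=\mathbf 1\{a_i=J\},\qquad s_i=x[D(i)].$$

**Lemma D1.** *For every regular background, every $i\in P\cup\{\infty\}$ and every $\tau\in\{0,\dots,\Lambda,-\}$, the probabilities conditional on that background satisfy*
$$\mathbb P_+\big[a_i=J,\ s_i\le h/w(r_\tau)\big]\le e\,\mathbb P_\tau[a_i=J]+1/K. \tag{D.3}$$
*Moreover, for $0\le\ell\le\Lambda$,*
$$\mathbb Q\big[a_i=J,\ s_i\le h/w(r_\ell)\big]\le4/q_\ell. \tag{D.4}$$

*Proof.* The set $D(i)$ is closed under taking predecessors, so its pulls form a sequential experiment. The event in (D.3) is determined by this experiment and the seed. The log-likelihood ratio of $\theta_+$ to $\theta_\tau$ for the experiment is
$$\sum_{j\in D(i)}\delta_j\eta_j+\frac12\sum_{j\in D(i)}\delta_j^2,\qquad\delta_j=\alpha_\tau\langle v,a_j\rangle,$$
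where $\eta_j$ is the noise under $\theta_+$. By regularity,
$$\sum_{j\in D(i)}\delta_j^2\le\alpha_\tau^2\Big(\sum_{j\in D(i)}x_j+\gamma^2|D(i)|\Big)\le36\,\alpha_\tau^2\,s_i\ln K. \tag{D.5}$$
If $s_i\le h/w(r_\tau)$, then (D.2) bounds this by $1/(8\ln K)$. By Lemma A1, the probability that this bound holds and $\sum\delta_j\eta_j\ge1/2$ is at most $1/K$. On the rest of the event in (D.3), the likelihood ratio is at most $e$. This proves (D.3).

The algorithm is not told $J$, and $\theta$ depends only on the types. Averaging over all backgrounds therefore gives
$$\mathbb P_\ell[a_i=J]=\frac1{K-1}\sum_{a\ne a^{\mathrm{ref}}}\Pr_{\rm prior}[a_i=a\mid a\text{ has type }\ell]=\frac{\Pr_{\rm prior}[a_i\text{ has type }\ell]}{q_\ell}\le\frac1{q_\ell}.$$
Averaging (D.3) over regular backgrounds now gives the bound $32e/(31q_\ell)+1/K\le4/q_\ell$. ∎

*Proof of Theorem 2.* Suppose that the algorithm has error at most $1/8$ whenever $H_w(\theta)\le H$. Then $\mathbb Q[a_\infty=J]\ge7/8$. Under $\theta_-$ the answer $J$ is wrong, so (D.3) gives
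$$\mathbb Q\big[a_\infty=J,\ x[P]\le h/w(2)\big]\le e/8+1/K\le3/8 .$$
Hence $\mathbb Q[x[P]\ge h/w(2)]\ge1/2$.

It remains to bound the load. For every $s$,
$$\nu_h(s)\le K\,\mathbf 1\{s\le h/w(r_0)\}+\sum_{\ell=1}^\Lambda r_{\ell-1}\mathbf 1\{s\le h/w(r_\ell)\}+r_\Lambda .$$
By (D.4), every pull $i$ satisfies
$$\mathbb E_{\mathbb Q}[x_i\nu_h(s_i)]\le8+\frac{4d}{q_1}+40\Lambda+320\le C\ln K .$$
Lemma 1 now gives $\kappa\ge h/(2C\ln K)\ge cH/\ln^3K$. This contradicts the hypothesis on $H$ when its constant is large enough. ∎

### D.4 Every confidence level

**Lemma D2.** *Let $w(m)=m$ and $H\ge d$. On the arm set of Theorem 2, every algorithm on every schedule has an instance with $H_2(\theta)\le H$ and*
$$\Pr[\text{Error}]\ge\frac14\exp\Big(-\frac{C\ln K}H\sum_{i\in P}\psi\Big(\frac{C\,|D(i)|\ln^2K}H\Big)\Big).$$

*Proof.* If $d<3\cdot10^5\ln K$, this follows from (D.1) and $\psi\ge1/d$. Otherwise use the construction above. We claim that
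$$\mathbb Q[a_i=J]\le16\,\psi(2|D(i)|/h). \tag{D.6}$$
This is trivial unless $|D(i)|<h/2$, so assume that inequality.

Call a pull $j$ *early* if $a_j=J$ and $s_j\le h/d$. By (D.4), each pull is early with probability at most $8/K$. If $s_i>h/d$, then $D(i)$ contains more than $h/(2d)$ pulls of $J$, and the first $\lfloor h/(2d)\rfloor+1$ of them are early. Markov's inequality gives
$$\mathbb Q[a_i=J]\le\frac8K+\frac{2d}h\cdot\frac{8|D(i)|}K ,$$
which proves (D.6).

Summing over pulls gives $\mathbb E_{\mathbb Q}\,x[P]\le17\sum_i\psi(2|D(i)|/h)$. Let $\mathbb Q'$ be $\mathbb P_-$ conditioned on regularity. The two measures have the same law of the background. By (D.5) with $\alpha_-^2=8/H$,
$$\mathrm{KL}(\mathbb Q\|\mathbb Q')\le\frac{144\ln K}H\,\mathbb E_{\mathbb Q}\,x[P].$$
The answer $J$ is correct under $\mathbb Q$ and wrong under $\mathbb Q'$. Applying the Bretagnolle–Huber inequality to the event $\{a_\infty\ne J\}$ completes the proof. ∎
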